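# Placing Green Bridges Approximately, with Habitats Having Few Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Green bridges reconnect habitats that roads have cut apart. In an established model, we are given a graph with edge costs and a family of vertex sets, the habitats, and we seek a cheapest edge set in which every habitat induces a connected graph. We show that on plane graphs the approximability of this problem is governed by the number of *holes* of a habitat. If every habitat has at most $h\ge1$ holes, then there is a polynomial-time $(2h+2)$-approximation, regardless of the number, size, and overlap of the habitats. Any better constant would beat the factor $k$ for vertex cover in $k$-uniform hypergraphs, where $k=2h+2$. Our ratio is therefore optimal assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$ (by recent preprints, assuming only $\mathrm P\ne\mathrm{NP}$). For hole-free habitats we obtain ratio $3$, against a corresponding lower bound of $2$. If, moreover, every edge lies in a bounded number of habitats, then the problem is still NP-hard but admits an efficient polynomial-time approximation scheme.

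## 1 Introduction

Roads and railways divide a landscape into patches. A green bridge lets animals move between two neighboring patches, and a well-placed bridge serves several species at once. Fluschnik and Kellerhals [8] modeled the choice of bridges as a graph problem. We study the weighted version due to Herkenrath, Fluschnik, Grothe, and Kellerhals [11].

**Problem 1.** 1-Reach Green Bridges Placement with Costs (1-Reach GBP-C)

**Input:** A graph $G=(V,E)$, costs $c\colon E\to\mathbb N$, and a family $\mathcal H$ of habitats $H\subseteq V$ with $|H|\ge2$.

**Task:** Find a minimum-cost set $F\subseteq E$ such that every $H\in\mathcal H$ induces a connected subgraph of $(V,F)$.

Maps give rise to plane graphs, and there Herkenrath et al. found a sharp contrast. The problem is NP-hard if the habitats induce cycles, yet polynomial-time solvable if these cycles bound faces. They suggested studying other restrictions on the habitats.

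Their two cases differ in whether a habitat encloses a part of the map that does not belong to it. This makes sense for habitats of any shape. A *hole* of $H$ is a bounded face of $G[H]$ that is not a face of $G$. An induced cycle has at most one hole, and it has none if it is the boundary of a bounded face. A hole-free habitat may be arbitrarily large and contain many cycles.

**Our contributions.** Table 1 lists our results. The *overlap* $\lambda$ is the largest number of habitats containing a common edge.

| Holes per habitat | Overlap | Lower bound | Upper bound |
|---|---|---|---|
| at most $h$, for $h\ge1$ | arbitrary | $2h+2-\varepsilon$ † (Thm. 1(i)) | $2h+2$ (Thm. 2) |
| none | arbitrary | $2-\varepsilon$ † (Thm. 1(i)) | $3$ (Thm. 2) |
| none | bounded | NP-hard for $\lambda=3$ (Thm. 1(ii)) | $1+\varepsilon$ (Thm. 3) |

*Table 1: Polynomial-time approximability of 1-Reach GBP-C on plane graphs. † These bounds hold already for treewidth three. They assume $\mathrm P\ne\mathrm{NP}$ and rest either on the Unique Games Conjecture via [14] or on the preprints [13, 17].*

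Our main result is the exact approximation threshold $2h+2$ for every $h\ge1$. The algorithm buys a minimum spanning tree and then cuts the complementary dual tree into pieces that are short with respect to a linear program. Charging the two steps separately gives $2h+3$. To reach the threshold, we design a random partition of the dual tree whose savings pay for the entire spanning tree.

Our second result is an approximation scheme for hole-free habitats of bounded overlap, with arbitrary sizes and costs. Neither hole-freeness nor the bound on the overlap can be dropped unless $\mathrm P=\mathrm{NP}$. For hole-free habitats of unbounded overlap, we leave a gap between $2$ and $3$.

**Further related work.** The problem is also known as network construction with subgraph connectivity constraints, and it admits a logarithmic approximation on general graphs [3]. Constant ratios are known for habitats of bounded size [12]. Taking one minimum spanning tree per habitat [8, 11] gives ratio $\lambda$. We know of no earlier analysis of the problem in terms of holes. Later work on green bridges concerns the exact complexity of variants that require diameter two [18] or 2-connectivity [6].

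The closest algorithmic work is by Adjiashvili [1]. He gives an $O(k^2)$-approximation for keeping a planar graph connected under listed failures of at most $k$ edges each. Like him, we use planarity to split a cut into few parts, one of which must carry much LP mass. A habitat with few holes, however, may exclude any number of edges. We also build on the folklore random-shift partition of trees, on the link between vertex cover and multicut in stars [9], and on the frameworks of Baker [4] and Klein [15] for planar approximation schemes.

## 2 Preliminaries

Let $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. For a real function $f$ and a set $A$, let $f(A)=\sum_{a\in A}f(a)$. The optimum cost is denoted by $\mathrm{OPT}$.

**Graph Theory.** A *trail* is a walk without repeated edges. A *bond* is a minimal nonempty edge cut. A plane graph comes with its embedding, which its subgraphs inherit. We identify the edges of a connected plane graph $G$ with those of its dual multigraph $G^*$. We use two standard facts [5]:

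- The bonds of $G$ are the cycles of $G^*$, including loops and cycles of length two.
- The complement of a spanning tree of $G$ is a spanning tree of $G^*$.

Let $Z$ be a spanning tree and $z\in Z$. The *fundamental cut* of $z$ is the bond between the two components of $Z-z$. If $Z$ has minimum cost, then $z$ is a cheapest edge of this cut.

**Basic Observations.** We assume that every $G[H]$ is connected, since otherwise there is no solution. Then $F$ is a solution if and only if it meets every bond of every $G[H]$.

Call a face of $G[H]$ *foreign* if it is not a face of $G$, that is, if a vertex or an edge of $G$ is drawn inside it. A habitat with at most $h$ holes has at most $h+1$ foreign faces. Our algorithms use only this bound.

**Observation 1.** *Passing to a subgraph $G'$ of $G$ with $H\subseteq V(G')$ does not increase the number of foreign faces of $H$.*

*Proof.* A foreign face $\varphi$ of $G'[H]$ contains a vertex or edge that does not belong to $G[H]$. This vertex or edge lies in a foreign face of $G[H]$, and that face is contained in $\varphi$. ∎

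For our algorithms we may therefore delete all vertices and edges that lie in no habitat and treat each component separately. Call the resulting instances *reduced*. In a reduced instance, every solution connects the two ends of every edge, so it contains a spanning tree of $G$.

**Observation 2.** *Let $G$ be connected, and let $H$ have at most $t$ foreign faces, where $t\ge1$. Then every bond of $G[H]$ is an edge-disjoint union of at most $t$ trails of $G^*$.*

*Proof.* The bond is a cycle of $G[H]^*$, so it visits each foreign face at most once. Split it at these visits. Within each part, consecutive edges meet at a face of $G$, so the part is a trail of $G^*$. If no foreign face is visited, then the whole bond is a closed trail of $G^*$. ∎

## 3 Lower Bounds

We reduce from the following problem, whose optimum we denote by $\tau(X)$.

**Problem 2.** $k$-Uniform Vertex Cover ($k$-VC)

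**Input:** A $k$-uniform hypergraph $X$ with vertex weights $w\colon V(X)\to\mathbb N$.

**Task:** Find a minimum-weight vertex set that meets every hyperedge.

For every $k\ge2$ and $\varepsilon>0$, approximating $k$-VC within $k-\varepsilon$ is NP-hard under the Unique Games Conjecture [14]. Recent preprints prove this without the conjecture for $k\ge4$ [13] and for $k=2$ [17]. The next theorem does not depend on these results.

**Theorem 1.** *The following hold for 1-Reach GBP-C.*

*(i) Fix $h\ge0$ and $0<\varepsilon<1$, and let $k=2h+2$. Suppose there is a polynomial-time $(k-\varepsilon)$-approximation on plane graphs of treewidth at most three with at most $h$ holes per habitat. Then $k$-VC has a polynomial-time $(k-\varepsilon')$-approximation for some $\varepsilon'>0$.*

*(ii) The problem is NP-hard on cubic plane graphs with hole-free habitats of size at most eight and overlap at most three.*

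**Constructions.** The first construction contains many copies of $V(X)$. A habitat selects two vertices from each of $h+1$ copies, and consecutive selections are separated by a hole.

**Construction 1.** Let $t=h+1$ and $k=2t$. Let $(X,w)$ be an instance of $k$-VC with $V(X)=[n]$ and at least one hyperedge. Given $N\ge t$, put $M=Nn$ and build $G$ as follows.

- Draw a horizontal path $p_0,\dots,p_M$ with edges $e_j=\{p_{j-1},p_j\}$. For $i\in[N]$ and $v\in[n]$, call $e_{(i-1)n+v}$ the *copy of $v$ in block $i$*.
- Below the path, add the arcs $\{p_{(i-1)n},p_{in}\}$ for $i\in[N]$.
- Just above each $e_j$, add a vertex $a_j$ adjacent to $p_{j-1}$ and $p_j$.
- Above everything, add a vertex $u$. For $0\le j\le M$, add a path $u,b_j,p_j$ with a new vertex $b_j$.

The edges other than the $e_j$ are called *cheap* and cost $1$. Let $L$ be their number. Each copy of $v$ costs $L\,w(v)$.

We add one habitat for every hyperedge $\{v_1<\dots<v_k\}$ and every choice of blocks $i_1<\dots<i_t$. For $s\in[t]$, put
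$$j_{2s-1}=(i_s-1)n+v_{2s-1},\qquad j_{2s}=(i_s-1)n+v_{2s}.$$
Let $J=\{j_1,\dots,j_k\}$, and let $K$ be the union of the $t$ intervals $\{j_{2s-1},\dots,j_{2s}-1\}$. The habitat is
$$H_J=\{u,p_0,\dots,p_M\}\cup\{a_j: j\notin J\}\cup\{b_j: j\in K\}.\qquad\diamond$$

**Construction 2.** Let $\Gamma$ be a cubic plane graph. We thicken its drawing. Each vertex $v$ becomes a hexagonal face. Three alternate sides $r_{v,1},r_{v,2},r_{v,3}$ of the hexagon, called *rungs*, correspond to the edges at $v$. Each edge of $\Gamma$ becomes a ladder of three or four quadrilateral faces between its two rungs. The edges separating consecutive quadrilaterals are rungs too. All other edges cost $1$, and all rungs have the same cost $L$, which exceeds the number of other edges.

The vertex set of each quadrilateral is a habitat. For each $v$ and $j\in\{2,3\}$, the hexagon of $v$ together with the quadrilateral at $r_{v,j}$ forms a habitat $H_{v,j}$.

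Define a graph $\Gamma'$ on the rungs by joining the two rungs of each quadrilateral and joining each $r_{v,1}$ to $r_{v,2}$ and $r_{v,3}$. Then $\Gamma'$ is a subdivision of $\Gamma$ with branch vertices $r_{v,1}$. We choose the ladder lengths so that every edge of $\Gamma$ is subdivided an even number of times. $\diamond$

**Correctness.** We begin with the structure of Construction 1.

**Lemma 1.** *The graph $G$ has treewidth at most three, and each $H_J$ has at most $h$ holes. The cheap edges of $G[H_J]$ form two components, and the edges between these components are exactly the $e_j$ with $j\in J$.*

*Proof.* The graph $G-u$ is outerplanar, which gives the treewidth bound.

Exactly one of $j-1$ and $j$ lies in $K$ if and only if $j\in J$. For $j\notin J$, the vertices $p_{j-1}$ and $p_j$ are joined through $a_j$. Every $p_j$ with $j\in K$ is joined to $u$ through $b_j$. Each block contains at most one interval of $K$, and this interval avoids both ends of the block. Hence every $p_j$ with $j\notin K$ is joined by cheap edges to an end of its block, and the arcs connect all these ends. No cheap edge joins the two resulting sets. This proves the last claim.

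By Euler's formula, $G[H_J]$ has $N+(M-k)+|K|-1$ bounded faces. The following are faces of $G$:

- the $N$ faces below the path;
- the $M-k$ triangles $p_{j-1}a_jp_j$ with $j\notin J$;
- the $|K|-t$ hexagons $u\,b_{j-1}p_{j-1}a_jp_jb_j$ with $j-1,j\in K$.

This leaves at most $t-1=h$ holes. ∎

**Lemma 2.** *Under the hypothesis of Theorem 1(i), there are $\delta>0$ and a polynomial-time algorithm with the following property. It returns a vertex cover of any $k$-VC instance $(X,w)$. If the total weight $W$ satisfies $W\ge(k-\varepsilon/2)\tau(X)$, then this cover has weight at most $(1-\delta)W$.*

*Proof.* We may assume that $X$ has a hyperedge. Let $\alpha=\varepsilon/(4k)$, and apply Construction 1 with the constant $N=\lceil 2t^2/\alpha^t\rceil\ge1/\alpha$. By Lemma 1, the cheap edges together with all copies of a vertex cover form a solution. Since $\tau(X)\ge1$, we have $\mathrm{OPT}\le(N+1)L\tau(X)$.

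Let $F$ be the approximate solution. Let $I_i$ be the set of vertices whose copy in block $i$ is not in $F$. For distinct $i_1,\dots,i_t$, the set $I_{i_1}\cap\dots\cap I_{i_t}$ contains no hyperedge, by Lemma 1. We return the complement of the heaviest such intersection.

Suppose that $W\ge(k-\varepsilon/2)\tau(X)$. Then
$$\frac1N\sum_{i=1}^N\bigl(W-w(I_i)\bigr)\le\frac{c(F)}{NL}\le\Bigl(1+\frac1N\Bigr)\frac{k-\varepsilon}{k-\varepsilon/2}\,W\le(1+\alpha)(1-2\alpha)W\le(1-\alpha)W.$$
Let $f_v$ be the fraction of blocks $i$ with $v\in I_i$. We have just shown that $\sum_v w(v)f_v\ge\alpha W$. Choose $i_1,\dots,i_t$ independently and uniformly. By convexity, the intersection has expected weight $\sum_v w(v)f_v^t\ge\alpha^tW$. Two of the indices coincide with probability at most $t^2/N\le\alpha^t/2$. Hence some choice of distinct indices gives weight at least $\delta W$, where $\delta=\alpha^t/2$. ∎

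*Proof of Theorem 1(i).* Let $(X,w)$ be any instance, and write $\tau=\tau(X)$. Compute an optimal fractional vertex cover $x$. For a small constant $\gamma\in(0,1/k)$, let
$$C=\{v:x_v\ge1/k\},\qquad B=\{v:x_v\ge(1+\gamma)/k\},\qquad\beta=\sum_{v\in B}w(v)x_v.$$
Let $X'$ consist of the hyperedges that avoid $B$, and let its vertex set $U$ be their union. Every $v\in U$ satisfies $x_v\ge1-(k-1)(1+\gamma)/k\ge(1-k\gamma)/k$. Hence $w(U)\le k\tau/(1-k\gamma)$.

Let $C'$ be the cover of $X'$ given by Lemma 2. We return the lightest of the three covers $C$, $B\cup U$, and $B\cup C'$. Note that $w(B)\le k\beta$.

- If $\beta\ge\gamma\tau$, then $w(C)\le k(\tau-\beta)+\frac{k\beta}{1+\gamma}\le\bigl(k-\frac{k\gamma^2}{1+\gamma}\bigr)\tau$.
- If $\beta<\gamma\tau$ and $w(U)\le(k-\varepsilon/2)\tau$, then $w(B\cup U)\le(k\gamma+k-\varepsilon/2)\tau$.
- Otherwise $\beta<\gamma\tau$ and $w(U)\ge(k-\varepsilon/2)\tau(X')$, so $w(B\cup C')\le\bigl(k\gamma+\frac{(1-\delta)k}{1-k\gamma}\bigr)\tau$.

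For sufficiently small $\gamma$, all three factors are constants less than $k$. ∎

*Proof of Theorem 1(ii).* Vertex cover is NP-hard on cubic planar graphs [16]. Apply Construction 2. The resulting graph is cubic. Every habitat induces the boundary of one bounded face or of two adjacent bounded faces, so it is hole-free. Since ladders have at least three quadrilaterals, every edge lies in at most three habitats.

Let $F$ contain all edges other than rungs. A quadrilateral is connected if and only if $F$ contains one of its two rungs. Suppose this holds for every quadrilateral. Contracting the non-rung edges of $G[H_{v,j}]$ gives a triangle in which the side $r_{v,j}$ is doubled, and $F$ contains one of the two parallel edges. So $H_{v,j}$ is connected if and only if $F$ contains $r_{v,1}$ or $r_{v,5-j}$.

Thus $F$ is a solution if and only if its rungs form a vertex cover of $\Gamma'$. It follows that $\tau(\Gamma')=\lfloor\mathrm{OPT}/L\rfloor$. This determines $\tau(\Gamma)$, because subdividing an edge twice increases the vertex cover number by exactly one. ∎

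## 4 Upper Bounds

Throughout this section the instance is reduced. Let $Z$ be a minimum spanning tree of $G$, so that $c(Z)\le\mathrm{OPT}$. Let $T$ be the spanning tree of $G^*$ with edge set $E\setminus Z$, rooted arbitrarily.

### 4.1 The general case for few holes

**Theorem 2.** *On plane graphs with at most $h$ holes per habitat, 1-Reach GBP-C has a deterministic $\max\{3,2h+2\}$-approximation. The running time is polynomial even if $h$ is part of the input.*

Let $\mathcal P$ be the convex hull of the spanning trees of $G$. We use the relaxation
$$\begin{aligned}\min\ &\textstyle\sum_{e\in E}c(e)x_e\\ \text{s.t. }\ &x(B)\ge1&&\text{for every bond $B$ of every $G[H]$, $H\in\mathcal H$},\\ &x\ge y,\quad y\in\mathcal P.\end{aligned}\tag{1}$$
Its value is at most $\mathrm{OPT}$. The bond constraints can be separated by minimum cut computations, and one can optimize over $\mathcal P$ in polynomial time. Hence (1) is solvable in polynomial time [10].

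**Algorithm.** Compute an optimal solution $x$ of (1), and give each edge the length $\ell(e)=(h+1)x_e$. Call $Y\subseteq E(T)$ *fine* if every path in $T-Y$ has length less than $1$. Compute a cheapest fine set $Y$ and return $Z\cup Y$.

**Lemma 3.** *The algorithm runs in polynomial time and returns a solution.*

*Proof.* A cheapest fine set is found by dynamic programming on $T$. At a vertex $v$, process the subtrees of the children one at a time. For each value $\xi$, store the least cost of a fine set for the processed part such that the farthest vertex in the component of $v$ is at distance $\xi$ from $v$. At most $|V(T)|$ values occur.

To add a child with value $\xi'$ along an edge $e$, we either cut $e$ or keep it. Cutting costs $c(e)$ and leaves the value $\xi$. Keeping is allowed if $\xi+\ell(e)+\xi'<1$, and gives the value $\max\{\xi,\ell(e)+\xi'\}$.

Now suppose that a bond $B$ of some $G[H]$ avoids $Z\cup Y$. By Observation 2, it consists of at most $h+1$ trails in the forest $T-Y$. These are paths, so each has length less than $1$. Thus $x(B)<1$, contradicting (1). ∎

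It remains to bound the cost. Cutting $T$ at depths spaced $1/2$ apart, with a random shift, gives a fine set with two cuts per unit length. Along a single path, one cut per unit length would suffice. The next lemma shows that the higher rate is needed only at the start of each branch.

A *branch sequence* is a sequence $P_1,P_2,\dots$ of possibly trivial paths that partition $E(T)$ as follows. Each $P_j$ starts in the subtree formed by the root and $P_1,\dots,P_{j-1}$, and has no other vertex in that subtree. We view $P_j$ as the interval $[0,\ell(P_j)]$, with its start at $0$, so that each edge is a subinterval. Let $\eta(e)$ be the length of the part of $e$ lying in $[0,\frac12]$. Then
$$0\le\eta(e)\le\ell(e)\quad\text{and}\quad\eta(P_j)\le\tfrac12.\tag{2}$$

**Lemma 4.** *For every branch sequence, there is a fine set of cost at most $\sum_{e\in E(T)}c(e)\bigl(\ell(e)+\eta(e)\bigr)$.*

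*Proof.* Let $d$ denote distance in $T$. We construct a random set $Y$ and a random *slack* $\sigma(v)$ for each vertex, maintaining two properties.

(a) Each $\sigma(v)$ is uniformly distributed on $(0,\frac12)$.

(b) Almost surely, any $u,v$ in the same component of $T-Y$ satisfy $d(u,v)+\sigma(u)+\sigma(v)\le1$.

Together these imply that $Y$ is almost surely fine.

Choose the slack of the root uniformly, and process the paths in order. Suppose the current path starts at $a$, and write $s=\sigma(a)$. Place marks on the path at the positions
$$s,\qquad 2s+\tfrac12,\qquad 2s+\tfrac32,\qquad 2s+\tfrac52,\qquad\dots$$
Add to $Y$ every edge that contains a mark. By (a), almost surely no mark falls on a vertex. A new vertex $v$ at position $p$ receives the slack
$$\sigma(v)=\begin{cases}s-p&\text{if }p<s,\\ \frac12-\operatorname{dist}(p,\,2s+\mathbb Z)&\text{if }p>s.\end{cases}$$

*Property (a).* If $p\ge\frac12$, then the second case applies. Since $2s$ is uniform modulo $1$, the slack is uniform on $(0,\frac12)$.

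Now let $p<\frac12$. The event $s>p$ contributes density $2$ on $(0,\frac12-p)$. On the event $s<p$, the number $p-2s$ has density $1$ on $(-p,p)$, and the slack equals $\frac12-|p-2s|$. This contributes density $2$ on $(\frac12-p,\frac12)$. So the slack is again uniform.

*Property (b).* A new vertex $v$ before the first mark joins the component of $a$ and satisfies $d(a,v)+\sigma(v)=\sigma(a)$. For an old vertex $u$ of that component,
$$d(u,v)+\sigma(u)+\sigma(v)=d(u,a)+\sigma(u)+\sigma(a)\le1.$$
For two new vertices before the first mark, the left-hand side is at most $2\sigma(a)\le1$.

Every other new component lies between two consecutive marks. This interval is within distance $\frac12$ of a single point $m\in2s+\mathbb Z$; for the interval $(s,2s+\frac12)$, that point is $m=2s$. A vertex at position $p$ in the interval has slack $\frac12-|p-m|$. So (b) follows from the triangle inequality.

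*Cost.* The first mark has density $2$ on $(0,\frac12)$. The other marks together have density $1$ on $(\frac12,\infty)$. The expected number of marks on $e$ is therefore $2\eta(e)+(\ell(e)-\eta(e))$. Hence $\Pr[e\in Y]\le\ell(e)+\eta(e)$, and the lemma follows by taking expectations. ∎

Compared with the random shift, Lemma 4 saves $\ell(e)-\eta(e)$ on each edge. We now choose the branch sequence so that the savings pay for $Z$. Put $\eta(e)=0$ for $e\in Z$.

**Lemma 5.** *If $h\ge1$, then there is a branch sequence with $c(Z)\le\sum_{e\in E}c(e)\bigl(\ell(e)-\eta(e)\bigr)$.*

*Proof.* Write $Z=\{z_1,\dots,z_m\}$ with $c(z_1)\ge\dots\ge c(z_m)$. List the two ends of $z_1$ in $G^*$, then the two ends of $z_2$, and so on, and finally all remaining vertices of $G^*$. Let $P_j$ be the path in $T$ from the subtree built so far to the $j$-th listed vertex. This is a branch sequence.

Let $A_i$ be the union of the fundamental cuts of $z_1,\dots,z_i$. It has three properties.

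1. Every $e\in A_i$ has $c(e)\ge c(z_i)$, because $Z$ is a minimum spanning tree.
2. We have $\ell(A_i)\ge2i$. Indeed, $A_i$ consists of all edges between the $i+1$ components of $Z-\{z_1,\dots,z_i\}$. Every spanning tree has at least $i$ such edges, so $x(A_i)\ge y(A_i)\ge i$. Moreover, $h+1\ge2$.
3. We have $\eta(A_i)\le i$. Indeed, the fundamental cut of $z_j$ is the cycle of $G^*$ formed by $z_j$ and the path in $T$ between its ends. Hence $A_i\setminus Z\subseteq P_1\cup\dots\cup P_{2i}$, and (2) applies.

Let $g=\ell-\eta\ge0$, so that $g(A_i)\ge i$. Put $\Delta_i=c(z_i)-c(z_{i+1})\ge0$, with $c(z_{m+1})=0$. By the first property, $\sum_{i:\,e\in A_i}\Delta_i\le c(e)$ for every edge $e$. Therefore
$$\sum_{e\in E}c(e)g(e)\ge\sum_{i=1}^m\Delta_i\,g(A_i)\ge\sum_{i=1}^m i\,\Delta_i=c(Z).\qquad∎$$

*Proof of Theorem 2.* Lemma 3 gives feasibility and the running time. For $h\ge1$, Lemmas 4 and 5 give
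$$c(Z)+c(Y)\le\sum_{e\in E}c(e)\bigl(\ell(e)-\eta(e)\bigr)+\sum_{e\in E}c(e)\bigl(\ell(e)+\eta(e)\bigr)=2(h+1)\sum_{e\in E}c(e)x_e,$$
which is at most $(2h+2)\,\mathrm{OPT}$. For $h=0$, Lemma 4 and (2) give $c(Y)\le2\,\mathrm{OPT}$, and we have $c(Z)\le\mathrm{OPT}$. ∎

Together with Theorem 1(i) and [14], this yields the following.

**Corollary 1.** *Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. For every fixed $h\ge1$, the best constant ratio achievable in polynomial time for 1-Reach GBP-C on plane graphs with at most $h$ holes per habitat is $2h+2$.*

Using [13] in place of [14] removes the Unique Games Conjecture from this statement.

### 4.2 An approximation scheme for hole-free habitats

**Theorem 3.** *Let $0<\varepsilon\le\frac12$. For an instance $I$ of 1-Reach GBP-C on a plane graph with hole-free habitats and overlap $\lambda$, a $(1+\varepsilon)$-approximation can be computed in $2^{O(\lambda^3\varepsilon^{-2}\log(\lambda/\varepsilon))}\cdot|I|^{O(1)}$ time.*

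Following Klein's framework [15], we first find a subgraph of low total cost that contains a nearly optimal solution. This is the main step. We then reduce to bounded treewidth in the dual.

**Lemma 6.** *In the setting of Theorem 3, one can compute in polynomial time a set $S\subseteq E$ with $c(S)\le40\lambda^2\varepsilon^{-1}\mathrm{OPT}$ that contains a solution of cost at most $\mathrm{OPT}/(1-\varepsilon)$.*

*Proof.* Let $Z_H$ be a minimum spanning tree of $G[H]$. An optimal solution contains a spanning tree of each $G[H]$, so $\sum_Hc(Z_H)\le\lambda\,\mathrm{OPT}$. For $z\in Z_H$, let $B(H,z)$ be the fundamental cut of $z$ in $G[H]$.

Fix an integer $i\ge0$. Call an edge *$i$-heavy* if it costs at least $\varepsilon2^i/\lambda$, and *$i$-light* otherwise. The *$i$-signature* of an edge $e$ is
$$\{(H,z): z\in Z_H\text{ is $i$-heavy and }e\in B(H,z)\}.$$
For each $i$, consider the edges with cost in $[2^i,2^{i+1})$. For every nonempty $i$-signature among them, put a cheapest of these edges with that signature into $S$.

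*The cost of $S$.* Let $m_i$ be the number of $i$-heavy edges in $Z$ and in all the $Z_H$, counted with multiplicity. We claim that there are at most $5m_i$ nonempty $i$-signatures.

If $z\in Z_H$ is $i$-heavy, then so is every edge of $B(H,z)$. By Observation 2, this bond is a single trail of $G^*$. Let $Q\subseteq V(G^*)$ consist of the ends of all these trails and the ends of the $i$-heavy edges of $Z$. Then $|Q|\le2m_i$.

For each of these trails $B$, all odd-degree vertices of the edge set $B\cap E(T)$ lie in $Q$. An edge $e$ of $T$ belongs to $B$ if and only if an odd number of these vertices lie below $e$. So the $i$-signature of $e$ is determined by the subset of $Q$ below $e$, and it is empty if that subset is empty. The nonempty subsets that arise form a laminar family, so there are at most $2|Q|\le4m_i$ of them. The edges of $Z$ contribute at most $m_i$ further nonempty signatures. This proves the claim.

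An edge $z$ is $i$-heavy only if $2^i\le\lambda c(z)/\varepsilon$. Summing geometric series gives
$$c(S)\le\sum_{i\ge0}5m_i\,2^{i+1}\le\frac{20\lambda}{\varepsilon}\Bigl(c(Z)+\sum_Hc(Z_H)\Bigr)\le\frac{40\lambda^2}{\varepsilon}\,\mathrm{OPT}.$$

*An exchange step.* Let $F$ be a solution, and let $e\in F\setminus S$ have cost in $[2^i,2^{i+1})$. If the $i$-signature of $e$ is nonempty, let $e'\in S$ be its chosen representative, so that $c(e')\le c(e)$.

Consider a habitat $H$ containing $e$. The $i$-heavy edges on the path in $Z_H$ between the ends of $e$ are exactly those $z$ for which $(H,z)$ is in the signature. If there are none, then this path consists of $i$-light edges. Otherwise, $e'$ lies in $G[H]$ and its path has the same $i$-heavy edges. After we contract the $i$-light edges of $Z_H$, the two paths coincide, so $e$ and $e'$ become parallel. In both cases, the ends of $e$ are joined in $G[H]-e$ by a walk that uses only $i$-light edges and possibly $e'$.

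Remove $e$ from $F$, and add $e'$ if it is defined. A habitat that is now disconnected has exactly two components, and one $i$-light edge of its walk reconnects them. At most $\lambda$ habitats are affected, so these additional edges cost at most $\varepsilon c(e)$ in total.

This step yields a solution and strictly decreases $c(F\setminus S)$. It does not increase
$$\Phi(F)=c(F\cap S)+\frac{c(F\setminus S)}{1-\varepsilon},$$
because $c(e)+\frac{\varepsilon c(e)}{1-\varepsilon}=\frac{c(e)}{1-\varepsilon}$. Starting from an optimal solution and repeating the step, we reach a solution inside $S$ of cost at most $\mathrm{OPT}/(1-\varepsilon)$. ∎

**Lemma 7.** *Let $G'$ be a connected plane graph with overlap at most $\lambda$ in which every habitat is connected and has at most one foreign face. Given $Y\subseteq E(G')$ and a tree decomposition of $(G')^*-Y$ of width $\omega\ge2$, a cheapest solution containing $Y$ can be found in $2^{O(\lambda\omega\log\omega)}\cdot|I|^{O(1)}$ time.*

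*Proof.* Let $R_H$ be the set of faces of $G'$ that are also faces of $G'[H]$. All boundary edges of such a face lie in $H$, so each face belongs to at most $\lambda$ of the sets $R_H$. The dual of $G'[H]$ arises from $(G')^*$ by keeping the edges of $G'[H]$ and identifying all vertices outside $R_H$ into one vertex $o_H$. If there are no such vertices, we add $o_H$ as an isolated vertex.

We seek a maximum-cost set $D\subseteq E(G')\setminus Y$ of omitted edges that is acyclic in each of these duals. We run the usual dynamic program for acyclic edge sets, for all habitats simultaneously, on a nice tree decomposition in which each edge is introduced once.

A state at a bag $\beta$ records, for each $H$, the partition of $(R_H\cap\beta)\cup\{o_H\}$ into the components formed by the edges chosen so far. This partition is trivial if $R_H\cap\beta=\emptyset$. Since $\sum_H|R_H\cap\beta|\le\lambda(\omega+1)$, there are at most $(\omega+2)^{\lambda(\omega+1)}$ states. The transitions are as follows.

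- Introducing a vertex adds singletons, and forgetting a vertex restricts the partitions.
- An edge may enter $D$ if and only if, for every habitat containing it, the images of its ends lie in different parts. Those parts are then merged.
- At a join, the two partial forests for $H$ share only vertices of $(R_H\cap\beta)\cup\{o_H\}$. Hence their partitions determine whether their union is acyclic, as well as the resulting partition.

For each state we keep the maximum cost. At the root, we return the complement of the best set $D$. ∎

*Proof of Theorem 3.* Let $G'=(V,S)$ with $S$ from Lemma 6. Since $S$ contains a solution, $G'$ and all $G'[H]$ are connected. By Observation 1, each habitat still has at most one foreign face.

Let $q=\lceil40\lambda^2/\varepsilon^2\rceil$, and compute breadth-first levels in $(G')^*$. For $0\le j<q$, let $Y_j$ consist of the edges between levels $i$ and $i+1$ for all $i\equiv j\pmod q$. These sets are disjoint, so the cheapest one, $Y$, costs at most $c(S)/q\le\varepsilon\,\mathrm{OPT}$.

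Each component of $(G')^*-Y$ lies within $q$ consecutive levels. In a planar graph, such a subgraph has a tree decomposition of width $O(q)$, computable in polynomial time [4, 7]. Lemma 7 therefore finds a solution of cost at most
$$\frac{\mathrm{OPT}}{1-\varepsilon}+\varepsilon\,\mathrm{OPT}\le(1+3\varepsilon)\,\mathrm{OPT}$$
within the stated time. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

*Remark.* Both restrictions on the habitats in Theorem 3 are needed unless $\mathrm P=\mathrm{NP}$, since vertex cover is APX-hard on cubic graphs [2]. Let $X$ be a cubic graph on $n$ vertices, so that $\tau(X)\ge n/2$. Construction 1 with $h=0$ and $N=1$ gives hole-free habitats with $L\tau(X)\le\mathrm{OPT}\le L(\tau(X)+1)$. Construction 2 of Herkenrath et al. [11] gives overlap at most four, at most one hole per habitat, and $\mathrm{OPT}=n+\tau(X)$. In both constructions a solution yields a vertex cover of corresponding size, so neither class of instances has an approximation scheme.

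## 5 Conclusion

The contrast between faces and cycles extends to habitats of arbitrary shape in plane graphs. With at most $h\ge1$ holes per habitat, the ratio $2h+2$ is achievable, and it is optimal under the assumptions of Corollary 1. With no holes and bounded overlap, the optimum can be approached arbitrarily closely.

The main open case is that of hole-free habitats with unbounded overlap, where our bounds are $2$ and $3$. Lemma 5 does not extend to this case, because the relaxation guarantees only $\ell(A_i)\ge i$. We also ask whether a geometric condition, such as habitats forming a family of pseudo-disks, can replace bounded overlap in Theorem 3.
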